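# Markovianity in space and hidden time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Lieshout's Hammersley–Clifford theorem describes the random sequences of points for which the likelihood ratio for appending a point is local. We weaken this Markov property to an asymptotic one and prove that it is equivalent to a clique factorisation with hidden arrival times. The larger class contains random sequential adsorption observed at a fixed time. We then show that, in two settings, conditional independence across empty gaps alone yields hidden times, unique up to a time change, and a factorisation over connected components. The first setting is that of locally stable models with enough remote points. The second is that of translation invariant, Ruelle stable models with a relation of finite range, and here Ruelle's growth bound is optimal.

## 1. From Markov point process to hidden arrival times

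A Hammersley–Clifford theorem turns an assumption on conditional distributions into a product formula. We study such theorems for point patterns in which the order of arrival is recorded, but the times of arrival are not.

### 1.1. Markov point processes

Ripley and Kelly [15] proved that a hereditary density of an unordered pattern has a local conditional intensity exactly when it is a product over cliques. Baddeley and Møller [1] allowed the neighbour relation to depend on the pattern. An important case leads to products over connected components [2]. For such densities, regions separated by an empty gap are conditionally independent.

### 1.2. Markov sequential processes

Let $\sim$ be a reflexive relation, possibly non-symmetric, and call $v$ a *directed neighbour* of $u$ if $u\sim v$. Van Lieshout [11] calls a density $f$ on finite sequences *Markov* under two conditions. It must be *hereditary*, that is, positivity passes to subsequences. Moreover, if $f(\vec y)>0$, the ratio $f((\vec y,u))/f(\vec y)$ may depend only on $u$ and on the set of its directed neighbours in $\vec y$. By [11, Theorem 1], this is equivalent to

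$$f(y_1,\dots,y_n)=f(\emptyset)\prod_{i=1}^n\ \prod_{\mathbf z\subseteq\{y_1,\dots,y_{i-1}\}}\varphi(y_i,\mathbf z),\tag{1}$$

where $\varphi\ge0$, and $\varphi(u,\mathbf z)=1$ unless $\mathbf z$ consists of directed neighbours of $u$. Later work such as [13] uses (1) in this form, and we know of no stronger version.

Under (1), all interleavings of two unrelated groups of points are equally likely. This fails when interaction speeds up or delays arrivals, as it does in random sequential adsorption.

### 1.3. Random orders

Highly symmetric random orders can often be generated by sorting hidden real labels. Results of this kind are known for compositions [8], words [5, 7], hereditary graph classes [3] and homogeneous structures [10]. We borrow from this literature the idea of reading off a label from a rank among many reference points. Our points interact, however, and have at most translation symmetry.

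There are two main results. Theorem 1 extends (1), on an arbitrary window, to interaction functions that depend on hidden times, and identifies the corresponding Markov property. Up to null sets, the theorem of [11] is its time-free case. The new property is phrased in terms of an extension of $f$ to sequences containing inert symbols.

Theorem 2 shows that, in the two settings named in the abstract, this extension need not be assumed. It can be computed from $f$, and conditional independence across empty gaps is enough to produce the hidden times. Section 4.3 discusses the sharpness of the assumptions.

## 2. Definitions and notation

Let $S$ be a standard Borel space of marked points, $\mu$ a diffuse $\sigma$-finite measure on $S$, and $\sim$ a measurable reflexive relation. Two sets or sequences are *separated* if no point of either is a directed neighbour of a point of the other. On $S=\mathbb R^d\times M$, the relation has *finite range* $R$ if related points have locations at most $R$ apart.

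A *model* is a measurable function $f:\bigcup_n S^n\to[0,\infty)$ with $f(\emptyset)=1$. Let $D\subseteq S$ have finite positive measure, and consider a sequence of i.i.d. points with law $\mu(\cdot\cap D)/\mu(D)$ whose length is Poisson with mean $\mu(D)$. If $f$ is integrable with respect to the law of this sequence, we call $D$ a *window*. After normalisation, $f$ is then the density of a sequential spatial process on $D$. The setting of [11] is that in which $S$ itself is a window.

We write $n(\vec y)$ for the length of $\vec y$, $\mathbf y$ for its set of components, and

$$p(\vec y)=f(\vec y)/n(\vec y)!.$$

All statements about points and times hold almost everywhere with respect to products of $\mu$ and Lebesgue measure. A *shuffle* of two sequences is an interleaving that preserves the order of each. Shuffles are counted with multiplicity.

**Definition 1.** A model is *gap independent* if, for separated $\vec y$ and $\vec z$,

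$$\sum_{\text{shuffles }\vec w\text{ of }\vec y,\vec z}p(\vec w)=p(\vec y)\,p(\vec z).\tag{2}$$

To interpret (2), take separated subsets $A,B$ of a window and condition on there being no points outside $A\cup B$. The left hand side is proportional to the joint density of the subsequences in $A$ and in $B$. Thus (2) says that these subsequences are conditionally independent.

Next, adjoin to $S$ a symbol $*$, which stands for a point too remote to interact with anything. For $\vec y\in S^n$ and $r=(r_0,\dots,r_n)\in\mathbb N_0^{n+1}$, let $(\vec y;r)$ be the word

$$*^{r_0}\,y_1\,*^{r_1}\cdots y_n\,*^{r_n},$$

which has $|r|=\sum r_i$ stars. If $\vec z$ is a subsequence of $\vec y$, then $(\vec z;r)$ denotes this word with the other marked points deleted.

**Definition 2.** A *padding* of $f$ is a non-negative measurable extension of $f$ to all words such that $f(*)=1$ and (2) holds for any two words whose marked points are separated. As before, $p$ is $f$ divided by the factorial of the length.

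Shuffling with a single star gives

$$\sum_{i=0}^n(r_i+1)\,p(\vec y;r+\delta_i)=p(\vec y;r),\tag{3}$$

where $\delta_i$ is the $i$th unit vector. By induction, $\sum_{|r|=m}p(\vec y;r)=p(\vec y)/m!$. Hence, if $f(\vec y)>0$, then

$$Q^m_{\vec y}(r)=m!\,p(\vec y;r)/p(\vec y)$$

is a probability distribution on $\{r:|r|=m\}$. Let $U^m$ be the uniform distribution on the same set.

**Definition 3.** A model is *weakly Markov* with respect to $\sim$ if it has a padding with the following properties as $m\to\infty$.

**(a)** If $f(\vec y)>0$ and $\vec z$ is a subsequence of $\vec y$, then $f(\vec y;r)/f(\vec z;r)$ is bounded in probability under $Q^m_{\vec y}$. Here $c/0=\infty$.

**(b)** If $\vec z$ is the subsequence of directed neighbours of $u$ in $\vec y$, then

$$f((\vec y,u);r)\,f(\vec z;r)-f(\vec y;r)\,f((\vec z,u);r)\to0$$

in probability under $U^m$.

These are the two conditions of [11], required only in the limit of many remote points.

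Every Markov model is weakly Markov. Indeed, by induction on the length, removing the last point each time, $f(\vec w)=f(\vec y)f(\vec z)$ for every shuffle $\vec w$ of separated sequences. So $f(\vec y;r)=f(\vec y)$ defines a padding, which we call *trivial*. For it, the ratio in (a) is a finite constant and the difference in (b) is zero.

**Example 1 (Random sequential adsorption).** Candidates arrive in a bounded set $D\subset\mathbb R^2$ during the time interval $[0,1]$, as a Poisson process with bounded intensity $\pi(y)$. A candidate is kept if it is further than $h$ from all points kept earlier. Let $B(y)$ be the closed disc of radius $h$ about $y$, and put $\Pi(A)=\int_{A\cap D}\pi$.

The usual likelihood formula for a point process with given birth rate [6, Section 7.3], see also [12], shows that the kept sequence has

$$f(\vec y)=n!\int_{\Delta_n}\prod_{i=1}^n\pi(y_i)\,\mathbf 1\Big\{y_i\notin\bigcup_{j<i}B(y_j)\Big\}\,e^{(1-t_i)a_i}\,dt.\tag{4}$$

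Here $\Delta_n=\{0<t_1<\dots<t_n<1\}$ and $a_i=\Pi\big(B(y_i)\setminus\bigcup_{j<i}B(y_j)\big)$.

Let $\pi$ be a positive constant. Choose $u,u',v$ with discs inside $D$, such that $h<\|u-u'\|<2h$ and $v$ is further than $2h$ from both. The vector $(a_i)$ equals $(a,a,a')$ for $(v,u,u')$ and $(a,a',a)$ for $(u,u',v)$, where $a'<a$. The exponents in (4) differ by $(a-a')(t_3-t_2)>0$, so $f(v,u,u')>f(u,u',v)$. Therefore (1) fails for every relation that separates $v$ from $\{u,u'\}$.

## 3. Hammersley–Clifford factorisation

We now attach a time in $[0,1]$ to each point. Let $x=(u,t)$, and let $\mathbf z$ be a finite set of earlier space-time points. Call $\mathbf z$ an *$x$-clique* if $u\sim v$ for all $(v,s)\in\mathbf z$. An *interaction function* is a measurable function $\varphi(x,\mathbf z)\in[0,\infty)$ that equals $1$ unless $\mathbf z$ is an $x$-clique.

**Theorem 1.** *A model $f$ is weakly Markov with respect to $\sim$ if and only if, for some interaction function $\varphi$,*

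$$f(y_1,\dots,y_n)=n!\int_{\Delta_n}\ \prod_{i=1}^n\ \prod_{\mathbf z\subseteq\{x_1,\dots,x_{i-1}\}}\varphi(x_i,\mathbf z)\ dt,\qquad x_i=(y_i,t_i).\tag{5}$$

We call the integrand in (5) a *clique product*. More generally, a *clock* for $f$ is a measurable function $g\ge0$ on finite space-time configurations such that $g(\emptyset)=1$ and

$$p(\vec y)=\int_{\Delta_n}g(\vec y,t)\,dt,\qquad g(\mathbf x\cup\mathbf x')=g(\mathbf x)\,g(\mathbf x')\tag{6}$$

whenever the marked points of $\mathbf x$ and $\mathbf x'$ are separated. With $t_0=0$ and $t_{n+1}=1$, put

$$e_r(t)=\prod_{i=0}^n\frac{(t_{i+1}-t_i)^{r_i}}{r_i!}.$$

This is the volume of the set of $s\in\Delta_{|r|}$ that have $r_i$ coordinates in the $i$th gap of $t$ for each $i$. The functions $e_r$ span the polynomials in $t$.

**Lemma 1.** *For every padding there are unique finite measures $\Gamma_{\vec y}$ on the closure of $\Delta_n$, measurable in $\vec y$, such that*

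$$p(\vec y;r)=\int e_r\,d\Gamma_{\vec y}.\tag{7}$$

*If they have densities $g(\vec y,t)$, then $g$ is a clock. Conversely, every clock defines a padding through (7).*

*Proof.* If $p(\vec y)=0$, take $\Gamma_{\vec y}=0$. Otherwise, give each string in $\{0,\dots,n\}^m$ with letter counts $r$ the probability

$$r_0!\cdots r_n!\;p(\vec y;r)/p(\vec y).$$

By (3), these laws are consistent in $m$, so they define an infinite exchangeable sequence. By de Finetti's theorem it is a mixture of i.i.d. sequences. Writing the letter probabilities as $t_{i+1}-t_i$ gives (7). Uniqueness and measurability follow because polynomials are dense in the continuous functions on the closed simplex.

Now let $\vec y,\vec z$ be separated, with increasing time vectors $t,t'$ that have no common coordinate. Let $t''$ be the merged vector. Split the product of the sets measured by $e_r(t)$ and $e_{r'}(t')$ according to the relative order of all coordinates. As in the shuffle formula for iterated integrals [14], this gives

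$$e_r(t)\,e_{r'}(t')=\sum e_{r''}(t'').$$

The sum runs over those shuffles $(\vec w;r'')$ of $(\vec y;r)$ and $(\vec z;r')$ in which the marked points are in chronological order.

Suppose that (7) holds with densities $g$. Then identity (2) for these two words reads

$$\iint e_r(t)\,e_{r'}(t')\,\big[g\big((\vec y,t)\cup(\vec z,t')\big)-g(\vec y,t)\,g(\vec z,t')\big]\,dt\,dt'=0.$$

This holds for all $r,r'$ if and only if the bracket vanishes. The case $r=0$ of (7) is the first identity in (6), and the case $n=0$ gives $f(*)=g(\emptyset)$. Both remaining claims follow. □

**Lemma 2.** *Consider a padding with measures $\Gamma_{\vec y}$.*

1. *If $f(\vec y)>0$ and $f(\vec y;r)$ is bounded in probability under $Q^m_{\vec y}$, then $\Gamma_{\vec y}$ is absolutely continuous.*
2. *Suppose that the measures have densities $g$. Then (a) holds if and only if $g$ is hereditary. Condition (b) holds if and only if*

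$$g(\mathbf x\cup\{x\})\,g(\partial)=g(\mathbf x)\,g(\partial\cup\{x\})\tag{8}$$

*whenever $x$ is later than all points of $\mathbf x$, where $\partial$ is the set of directed neighbours of $x$ in $\mathbf x$.*

*Proof.* Let $T$ be uniform on $\Delta_n$ under $\mathbb P$, and have law $\Gamma_{\vec y}/p(\vec y)$ under $\mathbb Q$. Under both measures, draw an independent sequence of i.i.d. uniform variables on $[0,1]$. Let $C_j$ be the index of the gap of $T$ containing the $j$th of them. Write $\mathcal F_m=\sigma(C_1,\dots,C_m)$, and let $r^m$ be the letter counts of $C_1,\dots,C_m$.

Since $\int_{\Delta_n}e_r\,dt=1/(n+|r|)!$, the vector $r^m$ has law $U^m$ under $\mathbb P$. By (7), it has law $Q^m_{\vec y}$ under $\mathbb Q$, and the likelihood ratio on $\mathcal F_m$ is the martingale

$$L_m=f(\vec y;r^m)/f(\vec y).\tag{9}$$

For $A\in\bigcup_m\mathcal F_m$ and $K>0$ we therefore have

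$$\mathbb Q(A)\le K\,\mathbb P(A)+\limsup_m\mathbb Q(L_m>K).$$

The inequality extends to $\mathcal F_\infty$ by the monotone class theorem. Under the assumption of part 1, the last term tends to zero as $K\to\infty$, so $\mathbb Q\ll\mathbb P$ on $\mathcal F_\infty$. Under both measures, $T$ is recovered from the limiting letter frequencies. This proves part 1.

In part 2, $f(\vec y;r^m)=\mathbb E_{\mathbb P}[g(\vec y,T)\mid\mathcal F_m]$ converges almost surely to $g(\vec y,T)$. Apply this to each subsequence $\vec z$, whose time vector $T_{\vec z}$ has an absolutely continuous law. We obtain

$$f(\vec z;r^m)\to g(\vec z,T_{\vec z})$$

almost surely under $\mathbb P$, hence also under $\mathbb Q$. So (b) is equivalent to (8). Under $\mathbb Q$ we have $g(\vec y,T)>0$ almost surely. Thus the ratio in (a) is bounded in probability exactly when $g(\vec z,T_{\vec z})>0$ almost surely under $\mathbb Q$, which is heredity. □

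*Proof of Theorem 1.* Suppose that (5) holds, and let $g$ be the clique product. Every factor other than $1$ involves only one point and some of its directed neighbours. Hence $g$ is a clock and satisfies (8). It is hereditary because each factor of a subconfiguration is also a factor of the whole. By Lemmas 1 and 2, $f$ is weakly Markov.

Conversely, take a padding that satisfies (a) and (b). By (3), $f(*^m)=1$. So (a), with $\vec z$ empty, and Lemma 2 show that the measures $\Gamma_{\vec y}$ have densities $g$. We choose these finite and jointly measurable. Then $g$ is a hereditary clock satisfying (8).

It remains to apply Möbius inversion, as in [9, 11]. Put $\lambda(x\mid\mathbf z)=g(\mathbf z\cup\{x\})/g(\mathbf z)$ if $g(\mathbf z)>0$, and $\lambda(x\mid\mathbf z)=0$ otherwise. For an $x$-clique $\mathbf z$, define

$$\varphi(x,\mathbf z)=\prod_{\mathbf z'\subseteq\mathbf z}\lambda(x\mid\mathbf z')^{(-1)^{|\mathbf z\setminus\mathbf z'|}}\tag{10}$$

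if all these values of $\lambda$ are positive, and $\varphi(x,\mathbf z)=0$ if not. Off cliques, let $\varphi=1$. We claim that, for $x$ later than $\mathbf x$,

$$g(\mathbf x\cup\{x\})=g(\mathbf x)\prod_{\mathbf z\subseteq\partial}\varphi(x,\mathbf z).$$

If $g(\mathbf x)=0$, both sides vanish. Otherwise $g(\partial)>0$, and by (8) the left hand side is $g(\mathbf x)\lambda(x\mid\partial)$. If $\lambda(x\mid\partial)=0$, then $\varphi(x,\partial)=0$ and the claim holds. If $\lambda(x\mid\partial)>0$, heredity makes $\lambda(x\mid\mathbf z)$ positive for all $\mathbf z\subseteq\partial$, and the claim is the inversion of (10).

Induction on the number of points shows that $g$ is a clique product, and (6) gives (5). □

For the trivial padding of a Markov model, the proof gives $g(\vec y,t)=f(\vec y)$. Then (10) does not depend on the times where $g(\mathbf z)>0$, and no other values of $\varphi$ were used. So (5) reduces to (1).

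**Example 1 (continued).** Expand $a_i$ by inclusion and exclusion. Then (4) takes the form (5), with

$$\varphi((u,t),\mathbf z)=\chi(u,\mathbf z)\exp\Big[(-1)^{|\mathbf z|}(1-t)\,\Pi\Big(B(u)\cap\bigcap_{(v,s)\in\mathbf z}B(v)\Big)\Big].$$

Here $\chi(u,\emptyset)=\pi(u)$, $\chi(u,\{(v,s)\})=\mathbf 1\{\|u-v\|>h\}$, and $\chi=1$ otherwise. The model is therefore weakly Markov at range $2h$, and the class (5) is strictly larger than (1). We make no such claim for the variant in [11, Example 1], where the number of points is prescribed or drawn beforehand.

**Example 2 (Soft core with fading memory).** Let $\varphi(x,\emptyset)=\beta$, and let $\varphi((u,t),\{(v,s)\})=\gamma(t-s)\in[0,1]$ for $u\sim v$, with no higher interactions. A constant $\gamma$ gives the sequential soft core model of [11]. An increasing $\gamma$ describes inhibition that wears off with age.

## 4. Representation from conditional independence

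Definition 3 asks for a padding but does not say where to find one. We now construct paddings from $f$ by substituting distant points for the stars. We exclude the trivial model that vanishes on all non-empty sequences.

### 4.1. Padding by remote points

For a finite pattern $\mathbf y$, let $P(\mathbf y)$ be the sum of $p$ over its orderings. If $P(\mathbf y)>0$, the *random order* of $\mathbf y$ selects $\vec y$ with probability $p(\vec y)/P(\mathbf y)$. For a gap independent model and separated patterns, (2) gives $P(\mathbf y\cup\mathbf z)=P(\mathbf y)P(\mathbf z)$. It also shows that the random order of the union induces independent random orders of $\mathbf y$ and $\mathbf z$.

A *probe* is a random non-empty pattern $V$ with $P(V)>0$ and one tagged point. Its law must be absolutely continuous with respect to $\sum_n\mu^n$. A sequence of probe laws is *remote* if, with probability tending to one, a probe is separated from any given point, and two independent probes are separated from each other.

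Let $w$ be a word with marked points $\vec y$ and $m$ stars. Draw independent probes $V_1,\dots,V_m$ from the $k$th law. Let $E$ be the event that $\mathbf y,V_1,\dots,V_m$ are pairwise separated. On $E$, let $\theta(w)$ be the probability that the random order of their union induces $w$, with the tag of $V_j$ in place of the $j$th star. Put

$$p_k(w)=P(\mathbf y)\,\mathbb E[\mathbf 1_E\,\theta(w)],\tag{11}$$

with $p_k(w)=0$ if $P(\mathbf y)=0$. Note that $0\le p_k(w)\le p(\vec y)$.

**Lemma 3.** *Let $f$ be gap independent and let the probe laws be remote. Along a subsequence, all the functions $p_k(\vec y;r)/p(\vec y)$, with $0/0=0$, converge in the weak-star topology of $L^\infty(\mu^n)$. The limits, multiplied by $p(\vec y)$, define a padding.*

We call it a *remote padding*.

*Proof.* There are countably many pairs $(n,r)$ and each $L^1(\mu^n)$ is separable, so the subsequence exists. Clearly $p_k(*)=1$, and $p_k=p$ on words without stars.

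Take words $w,w'$ with separated marked points $\vec y,\vec z$. We may assume that $p(\vec y)p(\vec z)>0$, since otherwise all terms in (2) vanish. As the probes are i.i.d., we may assign one fixed group of probes to the stars of $w$, and another to those of $w'$, in every shuffle.

Suppose that $\mathbf y$, $\mathbf z$ and all probes are pairwise separated. The shuffles partition the event that the random order induces both $w$ and $w'$. By gap independence, that event has probability $\theta(w)\theta(w')$. Consequently,

$$\Big|\sum_{\text{shuffles }w''}p_k(w'')-p_k(w)p_k(w')\Big|\le p(\vec y)p(\vec z)\,\mathbb P(\text{separation fails}),$$

and the last probability tends to zero.

Divide by $p(\vec y)p(\vec z)$. By (2), $p(\vec w)\le p(\vec y)p(\vec z)$ for every shuffle $\vec w$ of $\vec y$ and $\vec z$, so we may take weak-star limits in the sum. We may also do so in the product, because its factors are bounded and depend on disjoint sets of variables. This gives (2) for the limit. □

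If $g$ is a clock, then $g/P(\mathbf y)$ is a probability density for the *times* of the points of $\mathbf y$. Sorting these times yields the random order, and separated patterns have independent times.

Fix a *reference probe*. Its pattern has a law equivalent to $\sum_{n\ge1}\mu^n$ on $\{P>0\}$, and its tag is chosen uniformly. A clock is *standard* if the time of this tag is uniform on $[0,1]$.

**Lemma 4.** *Let $g'$ be a clock for $f$, and let $\eta$ be the law under $g'$ of the time of the reference tag.*

1. *Let $F:[0,1]\to[0,1]$ be non-decreasing and map $\eta$ to an absolutely continuous law. Applying $F$ to all times yields a clock $g$, called a time change of $g'$. If $g'$ is a clique product, so is $g$.*
2. *For every remote padding there is a non-decreasing $F$ such that each $\Gamma_{\vec y}$ is the image of $g'(\vec y,t)\,dt$ under $F$, applied coordinatewise.*

*Proof.* Let $\rho$ and $\tilde\rho$ be the densities of $\eta$ and of its image. By the choice of the reference probe, $g'(\vec y,t)=0$ wherever some $\rho(t_i)=0$. Thus $g'(\vec y,t)\,dt\ll\eta^n$.

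The image of $\eta$ has no atoms, so the countably many intervals on which $F$ is constant are $\eta$-null. Hence $F$ is strictly increasing on a Borel set $G\subseteq\{\rho>0\}$ of full $\eta$-measure. The image of $g'(\vec y,t)\,dt$ therefore has density

$$g(\vec y,s)=g'(\vec y,F^{-1}(s))\prod_{i=1}^nJ(s_i),$$

where $J=\tilde\rho/(\rho\circ F^{-1})$ on $F(G)$ and $J=0$ elsewhere. This formula preserves (6). It also preserves clique products, since $J$ can be absorbed in $\varphi(\cdot,\emptyset)$.

For part 2, let $F_k$ be the distribution function, under $g'$, of the time of the tag of the $k$th probe. It is continuous. On $E$, the times of $\mathbf y,V_1,\dots,V_m$ are conditionally independent, and $\mathbb P(E)\to1$. So

$$p_k(\vec y;r)=\int_{\Delta_n}e_r\big(F_k(t_1),\dots,F_k(t_n)\big)\,g'(\vec y,t)\,dt+o(1).$$

By Helly's theorem, $F_k$ converges pointwise to some non-decreasing $F$ along a further subsequence. Dominated convergence and the uniqueness in Lemma 1 complete the proof. □

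Taking for $F$ the distribution function of $\eta$ shows that every clock has a standard time change.

### 4.2. The representation theorem

We consider two settings.

**(A)** The model is *locally stable*: inserting a point at any position multiplies $f$ by at most a constant $\beta$. Moreover, there is a remote sequence of single-point probes.

**(B)** The space is $S=\mathbb R^d\times M$, and $\mu$ is Lebesgue measure times a mark distribution. Both $f$ and $\sim$ are translation invariant, and $\sim$ has finite range $R$. The model is *Ruelle stable* [16], that is, $f(\vec y)\le\beta^{n(\vec y)}$ for some $\beta$.

For a relation of finite range on $\mathbb R^d\times M$, the probes in (A) exist whenever $\{v:f(v)>0\}$ has positive measure outside every bounded region. One simply mixes $k$ distant, separated pieces of this set with equal weights. Formula (4), with $D=\mathbb R^2$ and $\pi$ constant, is an instance of (B).

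By a *natural padding* we mean a remote padding built from the following probes. In case (A), they are single points. In case (B), they are reference probes shifted by an independent uniform vector in the ball of radius $k$.

**Theorem 2.** *Assume (A) or (B). Then $f$ is gap independent if and only if, for some measurable $\Phi\ge0$,*

$$f(y_1,\dots,y_n)=n!\int_{\Delta_n}\ \prod_{C}\Phi\big(\{(y_i,t_i):y_i\in C\}\big)\,dt,\tag{12}$$

*where $C$ runs over the connected components of the graph on $\mathbf y$ that joins non-separated points. In that case the following hold.*

1. *There is exactly one standard clock. Under (B) it is translation invariant.*
2. *Fix any natural padding. Then $f$ has the clique factorisation (5) if and only if this padding satisfies (a) and (b). Under (A), condition (a) is automatic. Under (B), $\varphi$ can be taken translation invariant.*

*Proof.* Formula (12) says precisely that $f$ has a clock, so it implies (2) by Lemma 1. Assume from now on that $f$ is gap independent. We first find a remote padding whose measures $\Gamma_{\vec y}$ are absolutely continuous. Their density $g$ is then a clock by Lemma 1, which proves (12).

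*Step 1: existence under (A).* For single-point probes, (11) becomes

$$(n+m)!\,p_k(w)=\mathbb E\Big[\mathbf 1_E\,\frac{f(w[V_1,\dots,V_m])}{f(V_1)\cdots f(V_m)}\Big],$$

where $w[V_1,\dots,V_m]$ is $w$ with the probes substituted for the stars. Deleting marked points only enlarges $E$. Local stability therefore gives, in the limit,

$$f(\vec y;r)\le\beta^{n(\vec y)-n(\vec z)}f(\vec z;r)$$

for subsequences $\vec z$ of $\vec y$. So every natural padding satisfies (a), and its measures are absolutely continuous by Lemma 2.

*Step 2: existence under (B).* Put $c(\mathbf y)=\log(\beta^{|\mathbf y|}/P(\mathbf y))\ge0$. For pairwise separated patterns $\mathbf y_1,\dots,\mathbf y_l$ with $P(\mathbf y_i)>0$, the density of the random order of their union with respect to the uniform order is $f/P$. It satisfies

$$f/P\le\exp\big(c(\mathbf y_1)+\dots+c(\mathbf y_l)\big).\tag{13}$$

Reweight the reference probe by $1/(1+c)$. This gives an equivalent law $\alpha$ under which $c$ has a finite mean $\bar c$. Let $Z_1,\dots,Z_{2k}$ be independent, each with law $\alpha$ conditioned to lie in the ball of radius $k$ about the origin. For large $k$ we have $\mathbb Ec(Z_i)\le2\bar c$. Choose a vector $v_k$ with $\|v_k\|>2k+R$, so that the patterns $Z_i+iv_k$ are pairwise separated.

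Given these patterns, let $K_j$ be the relative entropy of the random order of the first $j$ of them with respect to the uniform order. By (13), $\mathbb EK_{2k}\le4k\bar c$. Since $K_k\ge0$, there is an index $j=j(k)\in(k,2k]$ with

$$\mathbb E(K_j-K_{j-1})\le4\bar c.\tag{14}$$

By the chain rule, $K_j-K_{j-1}$ is itself a relative entropy. It compares the random order of the first $j$ patterns with the law obtained by inserting the points of the $j$th pattern uniformly into the random order of the first $j-1$.

As the $k$th probe, take $Z_1+(I-j)v_k$, where $I$ is independent and uniform on $\{1,\dots,j-1\}$. This sequence is remote. Let $f(\vec y;r)$ be a padding that Lemma 3 derives from it.

Fix $m$. The indices $I$ of $m$ independent probes are distinct with probability tending to one. Let $\tilde f_k(\vec y;r)$ be $(n+m)!$ times (11), computed conditionally on that event. It has the same weak-star limit after division by $p(\vec y)$.

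With $\psi(x)=x\log x-x+1\ge0$, let $H_m(\mathbf y)$ be the average of

$$\psi\big(f(\vec y;r)/P(\mathbf y)\big)$$

over all orderings $\vec y$ of $\mathbf y$ and all $r$ with $|r|=m$. Define $H_{m,k}$ in the same way from $\tilde f_k$.

Now sample $m$ of the first $j-1$ patterns without replacement. Record only the order $\vec y$ of $Z_j$ and the numbers $r$ of sampled tags in its gaps. Under uniform insertion, the record is uniform on its $(n+m)!/m!$ possible values. Under the random order, given $Z_j=\mathbf y$, its density with respect to this uniform law is $\tilde f_k(\vec y;r)/P(\mathbf y)$, by translation invariance. Relative entropy does not increase when information is discarded. So (14) gives $\mathbb EH_{m,k}(Z_j)\le4\bar c$.

Restrict attention to patterns of at most $\ell$ points in the ball of radius $\ell$. For $k\ge\ell$, the law of $Z_j$ dominates $\alpha$ on this set. There the functions $\tilde f_k/P$ are uniformly bounded and converge weakly along the chosen subsequence. Since $\psi$ is convex and continuous, its integral is weakly lower semicontinuous. Letting $k\to\infty$ and then $\ell\to\infty$, we find

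$$\int H_m\,d\alpha\le4\bar c\qquad\text{for every }m.$$

By (9) and Jensen's inequality, $H_m$ increases with $m$. Hence $\sup_mH_m(\mathbf y)<\infty$ for almost every $\mathbf y$ with $P(\mathbf y)>0$. As $\psi(x)/x\to\infty$, the martingales (9) are uniformly integrable. Since $\mathbb Q(L_m>K)=\mathbb E_{\mathbb P}[L_m;L_m>K]$, Lemma 2 gives absolute continuity.

*Step 3: translation invariance under (B).* Let $g$ be the clock from Step 2, and fix a non-zero $a\in\mathbb R^d$. Then $g(\vec y-a,t)$ is also a clock. By Lemma 4, there is a non-decreasing $F$ such that, under $g$, the times of $\mathbf y+a$ are distributed as the images under $F$ of the times of $\mathbf y$. For $\mathbf y+ia$, the same holds with the iterate $F^i$.

Let $T$ be the time of the reference tag, and suppose that $\mathbb P(F(T)>T)>0$. Then there are $s$, $\ell$ and $\varepsilon>0$ with the following property. Given that the reference probe lies in the ball of radius $\ell$ and has $c\le\ell$, the event $T<s<F(T)$ has probability $\varepsilon$.

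Take $m$ independent probes conditioned in this way. Shift the $i$th by $iNa$, where the integer $N$ satisfies $N\|a\|>2\ell+R$. The shifted probes are separated. The times of their tags are thus jointly distributed as the variables $F^{iN}(T_i)$, where the $T_i$ are independent copies of the conditioned time.

With probability $\varepsilon^m$, we have $T_i<s<F(T_i)$ for all $i$. On this event,

$$T_i<F(T_{i+1})\le F^N(T_{i+1}),\qquad\text{so}\qquad F^{iN}(T_i)\le F^{(i+1)N}(T_{i+1}).$$

Ties have probability zero, since the times have a joint density. So the tags appear in the order $1,\dots,m$ with probability at least $\varepsilon^m$. By (13), this probability is at most $e^{\ell m}/m!$, a contradiction for large $m$.

The same argument with the order reversed excludes $\mathbb P(F(T)<T)>0$. Hence $F(T)=T$ almost surely. By the choice of the reference probe, $F$ then fixes all times of almost every pattern almost surely. Therefore $g(\vec y+a,t)=g(\vec y,t)$ almost everywhere, for each $a$.

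To obtain an exactly invariant version, translate the first point to a uniform location in the unit cube and average $g$. By Fubini's theorem, this changes $g$ only on a null set.

*Step 4: conclusion.* Let $g$ be the clock from Step 1 or Step 2, and let $g_0$ be its standard time change. By Lemma 4, $g$ is a time change of every clock $g'$, and hence so is $g_0$. If $g'$ is standard, the non-decreasing map that takes $g'$ to $g_0$ preserves the uniform law. It is then the identity on $(0,1)$, so $g'=g_0$. Under (B), $g_0$ inherits translation invariance from $g$. This proves claim 1.

Under (A), we may take $g$ to be the density of the given natural padding. Under (B), the tag of a shifted reference probe has a uniform time under $g_0$. Thus every $F_k$ in the proof of Lemma 4 is the identity, and the natural padding has density $g_0$.

If (5) holds, some clock is a clique product. By Lemma 4, so are $g$ and $g_0$, and the natural padding satisfies (a) and (b) by Lemma 2. The converse is Theorem 1. Finally, under (B), formula (10) applied to $g_0$ is translation invariant. □

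### 4.3. Sharpness

In the examples below, $S=\mathbb R^2$ and $u\sim v$ means $\|u-v\|\le R$. The first shows that neither the remote probes in (A) nor the translation invariance in (B) can be dropped. It is a variant of the cyclic paradox in [17].

**Example 3 (Three sites).** Take separated discs $A,B,C$ of diameter less than $R$. Choose one of the orders $ABC$, $BCA$, $CAB$ uniformly. If $\vec y$ has at most one point in each disc and none elsewhere, let $p(\vec y)$ be the probability that $\vec y$ agrees with the chosen order. Otherwise let $p(\vec y)=0$. This model is bounded, locally stable and gap independent.

A clock would provide three independent times that almost surely fall in one of the three orders. Draw independent triples, conditioned respectively on

$$a_1<b_1<c_1,\qquad b_2<c_2<a_2,\qquad c_3<a_3<b_3.$$

The law of any mixed triple $(a_i,b_j,c_l)$ is absolutely continuous with respect to the original one, so it too falls in a permitted order. But according as $a_1$, $b_2$ or $c_3$ is the smallest of the three, we get $a_1<c_3<b_3$, $b_2<a_1<c_1$ or $c_3<b_2<a_2$. All of these are forbidden, so (12) fails.

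**Example 4 (Ruelle's bound is optimal).** Let $b_n\to\infty$ arbitrarily slowly. We construct a translation invariant, gap independent model that has no clock, although $f(\vec y)\le b_n^n$ for all large $n=n(\vec y)$.

Let $\xi\in[0,1)$ have independent fair binary digits, except at a sparse infinite set of positions where the digit is $0$. Its law is diffuse and singular. Let $f$ vanish on patterns that have a component of more than two points. Otherwise, assign times independently to the components. A single point gets a uniform time. A pair, listed lexicographically, gets $T$ and $T+\xi$ modulo $1$, with $T$ uniform and independent of $\xi$. Let $p(\vec y)$ be the probability that the times increase along $\vec y$. Gap independence is clear.

Let $z_n$ be the number of forced digits among the first $\lfloor\log_2n\rfloor$, and put $\kappa_n=2^{z_n+2}$. Every arc of length $1/n$ contains $\xi$ with probability at most $\kappa_n/n$. Divide $[0,1)$ into $n$ equal cells. Each assignment of the $n$ times to cells has probability at most $(\kappa_n/n)^n$, and at most $4^n$ assignments are non-decreasing. Hence $f(\vec y)\le(4\kappa_n)^n$. If the forced positions are sparse enough, then $4\kappa_n\le b_n$ for large $n$.

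Remote single-point probes have uniform times. For the resulting padding, $\Gamma_{\vec y}$ is therefore the law of the times just described, restricted to $\Delta_n$. If a clock existed, part 2 of Lemma 4 would map it to these laws. Every single time is uniform, so part 1 of that lemma would make these laws absolutely continuous. But the law of a pair is singular.

The last example shows that components cannot be replaced by cliques in (12). It also explains why Definition 3 involves a limit.

**Example 5 (Random cluster model).** Define $f_j$ by (5), with $\varphi(x,\emptyset)=1$ and pair interactions only. For neighbours, let the pair interaction be the indicator that their times have the same $j$th binary digit. Each $f_j$ is strictly positive and weakly Markov.

As $j\to\infty$, the $j$th digits of a uniform point of $\Delta_n$ become independent and fair. So, as in the random cluster representation of the Widom–Rowlinson model [4],

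$$f_j(\vec y)\to f(\vec y)=2^{\,\#\{\text{components of }\mathbf y\}-n(\vec y)}.$$

The limit satisfies (B), and its standard clock is $g(\vec y,t)=f(\vec y)$. Appending $u$ multiplies $f$ by $2^{-l}$, where $l$ is the number of components of $\mathbf y$ that contain a neighbour of $u$. This number depends on connections through non-neighbours, so (8) fails on a set of positive measure. By Theorem 2, $f$ is not weakly Markov.

Thus the class (5) is not closed under pointwise limits, even among strictly positive models. In contrast to (1), it cannot be described by continuous identities that each involve finitely many values of $f$.
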